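\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\QN}{\widehat{\mathbb{Q}}_N}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nL}[1]{\|#1\|_{\Lambda}}
\newcommand{\hth}{{\widehat\theta_N}}
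\newcommand{\KSD}{\mathrm{KSD}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\setlist[enumerate]{label=\textup{(\roman*)}}

\title{Minimum Stein Discrepancy Estimation on the Whole Class of Multivariate Generalized Gamma Convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimation of Multivariate Generalized Gamma Convolutions (MGGC) by minimisation of a Kernel Stein Discrepancy (KSD). Consistency was known for a given number of atoms, on a compact set of well-separated parameters. We remove these restrictions. For a multiquadric kernel, the KSD dominates a Maximum Mean Discrepancy, with an optimal constant that depends neither on the target nor on the dimension. Its minimisation over all Thorin measures is a convex problem with a unique solution. This estimator is strongly consistent when the mean is finite. When the variance is finite, it attains the minimax rate $N^{-1/2}$ and has an explicit limit law. It recovers the atoms of a finite Gamma convolution at the rate $N^{-1/2}$ without knowing their number. A tilted version converges at the rate $N^{-1/2}$ uniformly over all MGGC laws, with no moment assumption.
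\end{abstract}

\section*{Introduction}

An MGGC law is described by a measure on $\R_+^d$, its Thorin measure, and its density is rarely available. \citet{GMM} proposed to estimate such a law by minimising a KSD whose Stein operator is an integral against the Thorin measure. They give two convergence theorems. By their Theorem~5.5, this Minimum Stein Discrepancy Estimator (MSDE) is strongly consistent and asymptotically normal when the Thorin measure has a known finite number of atoms and the minimisation is restricted to a compact set $\Theta_c$ on which the atoms are separated. By their Theorem~5.7, the KSD controls weak convergence along sequences of MGGC laws with bounded second moments. The first result leaves out the lognormal and Pareto laws, and the second gives no rate.

The purpose of this paper is to extend the estimation theorem to the whole MGGC class. The main tool is the inequality
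\[
 \MMD(\Q,\PP)\le \frac2p\,\KSD(\Q\,\|\,\PP),
\]
where the KSD and the Maximum Mean Discrepancy (MMD) are built on a multiquadric of exponent $p\in(0,2)$. It holds for every MGGC law $\PP$ and every law $\Q$ with a finite mean. Since the constant does not depend on $\PP$, the inequality applies to the fitted law itself, and it takes the place of compactness.

Sections~\ref{sec:mggc} and~\ref{sec:stein} collect the background and discuss earlier work. Section~\ref{sec:ksd} proves the inequality and shows that it has no analogue for the Gaussian kernel when $d\ge2$. Section~\ref{sec:msde} contains the main results: consistency and rate (Theorem~\ref{thm:main}), limit law (Theorem~\ref{thm:clt}) and recovery of atoms (Theorem~\ref{thm:atoms}). Section~\ref{sec:ext} removes the constraint $\Theta_c$ for the original estimator of \citet{GMM}, and then treats laws without moments. Three technical proofs are deferred to the Appendix.

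\section{Background on MGGC}\label{sec:mggc}

Generalized Gamma convolutions originate in \citet{Thorin}. The univariate theory is in \citet{Bondesson}, and the multivariate class is studied by \citet{BMS}. \citet{Laverny21} estimate MGGC laws through Laguerre expansions. \citet{Laverny22} linearises their loss, which gives a least-squares problem in the Thorin measure, and combines it with random projections. The consistency results of these two papers assume that the true law is ``well-behaved'', and come without a rate in the sample size. For univariate self-decomposable laws, \citet{JMV} prove the consistency of a nonparametric estimator built from an estimate of the characteristic function.

\subsection{The Thorin class}

We write $\|x\|$ for the Euclidean norm, $|x|=x_1+\dots+x_d$ for $x\in\R_+^d$, $\mathcal O=\R_+^d\setminus\{0\}$ and $e_x(t)=e^{\im\ip tx}$. The characteristic function of a law $\Q$ is $\varphi_\Q$. The variables $E,E'\sim\mathrm{Exp}(1)$ and $\xi\sim\mathcal N(0,I_d)$ are independent of each other and of all other variables.

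\begin{definition}[The classes $\G_d$ and $\G_{d,n}$]
Let $\Theta$ be the convex cone of pairs $\theta=(a,\nu)$, where $a\in\R_+^d$ and $\nu$ is a positive measure on $\mathcal O$, such that
\[
 \Phi_\theta:=|a|+\int\log(1+|s|)\,\nu(\dd s)<\infty .
\]
The law $\PP_\theta$ has characteristic function $\varphi_\theta=e^{\psi_\theta}$, where
\[
 \psi_\theta(t)=\im\ip at+\int\psi_s(t)\,\nu(\dd s),\qquad \psi_s(t)=-\log(1-\im\ip st).
\]
We set $\G_d=\{\PP_\theta:\theta\in\Theta\}$. The subclass $\G_{d,n}$, which we identify with its parameter set, corresponds to $a=0$ and to measures $\nu$ made of at most $n$ atoms.
\end{definition}

The drift $a$ is included to make the class closed. The map $\theta\mapsto\PP_\theta$ is injective, by uniqueness of the L\'evy--Khintchine representation and of Laplace transforms \citep[see][Proposition~1.5]{GMM}. The mean of $\PP_\theta$ is $a+\int s\,\nu(\dd s)$ and its covariance is $\int ss^\top\nu(\dd s)$. We denote by $\Theta_1$ the set of parameters with a finite mean.

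The following function is linear in $\theta$:
\[
 g_\theta(t)=\im\ip at+\int g_s(t)\,\nu(\dd s),\qquad
 g_s(t)=\frac{\im\ip st}{1-\im\ip st}=\E[e_{sE}(t)]-1 .
\]
It is finite and continuous for every $\theta\in\Theta$, by the first of the elementary bounds
\begin{equation}\label{eq:gs}
 |g_s(t)|\le(1\wedge\|s\|)(1+\|t\|),\qquad |g_s(t)-g_{s'}(t)|\le|\ip{s-s'}t| .
\end{equation}
For $0<\rho\le1$ we have
\begin{equation}\label{eq:radial}
 \frac{\dd}{\dd\rho}\psi_\theta(\rho t)=\frac{g_\theta(\rho t)}\rho,
 \qquad |\varphi_\theta(t)|\le|\varphi_\theta(\rho t)| .
\end{equation}
The derivative is integrable on $(0,1]$, because $\int_0^1|g_s(\rho t)|\,\dd\rho/\rho=\operatorname{arsinh}|\ip st|$. In particular $g_\theta$ determines $\theta$.

\subsection{Weak convergence within the class}

Part (i) below is a form of the classical closure theorem.

\begin{proposition}[Weak limits in $\G_d$]\label{prop:closure}
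Let $\theta_l=(a_l,\nu_l)\in\Theta$, and suppose that $\PP_{\theta_l}$ converges weakly to a probability measure.
\begin{enumerate}
\item The limit is $\PP_\theta$ for some $\theta=(a,\nu)\in\Theta$. Moreover $\nu_l\to\nu$ vaguely on $\mathcal O$, $g_{\theta_l}\to g_\theta$ locally uniformly, and $\sup_l|g_{\theta_l}(t)|\le C(1+\|t\|)$ for some $C$.
\item If $\supp\nu$ spans $\R^d$, then $\PP_{\theta_l}\to\PP_\theta$ in total variation.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:closure}.
\end{proof}

\section{Background on Stein operators and KSD}\label{sec:stein}

The KSD was introduced by \citet{Liu} and \citet{Chw}, and the MSDE by \citet{Barp19}. For the Langevin operator, \citet{GM} showed that slowly decaying inverse multiquadric (IMQ) kernels control weak convergence, whereas the Gaussian kernel can fail to do so; see also \citet{Barp24}. Non-local Stein operators for multivariate self-decomposable laws, a class which contains $\G_d$, are due to \citet{AH}. They solve the Stein equation with a semigroup and deduce bounds in smooth Wasserstein distances. Fourier representations of the KSD are developed by \citet{Wynne}.

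For $\theta\in\Theta_1$, let $M_\theta=a\,\delta_0+\int s\,\mathrm{Law}(sE)\,\nu(\dd s)$. This is a finite measure with values in $\R_+^d$. Its Fourier transform $m_\theta=\int e_y\,M_\theta(\dd y)$ satisfies $g_\theta(t)=\im\ip t{m_\theta(t)}$. The operator of \citet[Theorem~4.2]{GMM}, with the drift added, is
\[
 \T_\theta f(x)=\ip x{f(x)}-\int\ip{f(x+y)}{M_\theta(\dd y)} .
\]
The KSD of a matrix-valued kernel is the supremum of $\E_\Q[\T_\theta f(Y)]$ over the unit ball of its reproducing kernel Hilbert space (RKHS).

\begin{definition}[Radial kernel]
A \emph{radial kernel} is a kernel $k(x-y)=\E\exp(-W^2\|x-y\|^2/2)$, where $W>0$ is a random variable. We write $\KSD_k$ for the KSD of the isotropic kernel $kI_d$, $\Lambda_k$ for the law of $W\xi$, and $\|\cdot\|_k$ for the norm of $L^2(\Lambda_k)$.
\end{definition}

The Gaussian, Mat\'ern and IMQ kernels are radial. The density of $\Lambda_k$ is positive and radially non-increasing, so it is bounded below on bounded sets. We call $h$ \emph{Hermitian} if $h(-t)=\overline{h(t)}$.

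\begin{proposition}[Fourier form of the KSD]\label{prop:fourier}
If $\theta\in\Theta_1$ and $\Q$ has a finite mean, then
\[
 \KSD_k(\Q\|\PP_\theta)=\|\mathbf D_{\Q,\theta}\|_k,\qquad
 \mathbf D_{\Q,\theta}=\E_\Q[(Y-m_\theta)e_Y].
\]
The Stein kernel $K_\theta(x,y)$ is the scalar product of $(x-m_\theta)e_x$ and $(y-m_\theta)e_y$ in $L^2(\Lambda_k)$.
\end{proposition}

\begin{proof}
The unit ball of the RKHS consists of the functions $f(x)=\int e_x\bar h\,\dd\Lambda_k$, where $h$ is $\mathbb C^d$-valued and Hermitian with $\|h\|_k\le1$. By Fubini's theorem, $\T_\theta f(x)$ is the scalar product of $(x-m_\theta)e_x$ and $h$. Integrate against $\Q$ and maximise over $h$.
\end{proof}

\section{A multiquadric KSD for MGGC}\label{sec:ksd}

We define the kernel in Section~\ref{sec:kernel} and compare the resulting KSD with an MMD in Section~\ref{sec:control}.

\subsection{Choice of kernel}\label{sec:kernel}

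Fix $p\in(0,2)$ and $\sigma>0$. Let $R>0$ have density proportional to $r^{1-p}e^{-\sigma^2r^2/2}$. Then
\[
 \E e^{-R^2\|x\|^2/2}=(1+\|x\|^2/\sigma^2)^{p/2-1},\qquad \E R^2=\frac{2-p}{\sigma^2},\qquad \E R^{-2}=\infty .
\]
Define an infinite measure $\Lambda$ on $\R^d$ by $\int F\,\dd\Lambda=\E[R^{-2}F(R\xi)]$. Its density is bounded below on bounded sets. It satisfies $\int tt^\top\dd\Lambda=I_d$ and $\int\|t\|^2e^{c\|t\|}\dd\Lambda<\infty$ for $c<\sigma$. We denote by $H$ the real Hilbert space of Hermitian functions in $L^2(\Lambda)$, with norm $\nL\cdot$. Note that $\nL{e_x-1}\le\|x\|$ and, by \eqref{eq:gs}, $\nL{g_s-g_{s'}}\le\|s-s'\|$.

\begin{definition}[Multiquadric discrepancies]
Let
\[
 \gamma(x)=\int(1-\cos\ip tx)\,\Lambda(\dd t)=\frac{\sigma^2}p\Bigl[\bigl(1+\|x\|^2/\sigma^2\bigr)^{p/2}-1\Bigr].
\]
We set $\MMD(\PP,\Q)=\nL{\varphi_\PP-\varphi_\Q}$, and we write $\KSD$ for the KSD of the matrix-valued kernel $K(x,y)=\operatorname{Hess}\gamma(x-y)=\int tt^\top e_{x-y}\,\dd\Lambda$.
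\end{definition}

For laws with moments of order $p$,
\[
 \MMD^2(\PP,\Q)=2\E\gamma(X-Y)-\E\gamma(X-X')-\E\gamma(Y-Y'),
\]
where $X,X'\sim\PP$ and $Y,Y'\sim\Q$ are independent. For $p=1$ this is a smoothed energy distance.

The unit ball of the RKHS of $K$ consists of the functions $f(x)=\int\im t\,e_x\bar h\,\dd\Lambda$ with $h\in H$ and $\nL h\le1$. The proof of Proposition~\ref{prop:fourier} therefore gives
\begin{equation}\label{eq:ksd}
 \KSD(\Q\|\PP_\theta)=\nL{D_{\Q,\theta}},\qquad
 D_{\Q,\theta}(t)=\E_\Q\bigl[(\im\ip tY-g_\theta(t))\,e_Y(t)\bigr].
\end{equation}
For $\theta\in\Theta\setminus\Theta_1$ we take \eqref{eq:ksd} as the definition, with values in $[0,\infty]$. Observe that $D_{\Q,\theta}=\ip t{\nabla\varphi_\Q}-g_\theta\varphi_\Q$. Hence $D_{\PP_{\theta'},\theta}=\varphi_{\theta'}(g_{\theta'}-g_\theta)$ for $\theta'\in\Theta_1$.

\begin{proposition}[Topological properties of the MMD]\label{prop:mmd}
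If $\MMD(\Q_l,\PP)\to0$, then $\Q_l\Rightarrow\PP$. For every $C<\infty$, the set $\{\Q:\nL{1-\varphi_\Q}\le C\}$ is tight.
\end{proposition}

\begin{proof}
In the first case $\varphi_{\Q_l}\to\varphi_\PP$ in $L^2_{\rm loc}$. Thus $\int F\,\dd\Q_l\to\int F\,\dd\PP$ whenever $F$ has a Fourier transform in $C_c^\infty$. Such functions are dense in $C_0$, and vague convergence to a probability measure is weak convergence.

For the second claim, the function $u(r)=1-\E\varphi_\Q(r\xi)=1-\E_\Q e^{-r^2\|Y\|^2/2}$ is non-decreasing. Jensen's inequality gives $C^2\ge\E[R^{-2}u(R)^2]\ge u(r)^2\,\E[R^{-2};R\ge r]$. So $u(r)\to0$ as $r\to0$, uniformly in $\Q$. Finally, $\Q(\|Y\|\ge1/r)\le u(r)/(1-e^{-1/2})$.
\end{proof}

\subsection{Weak convergence with an explicit bound}\label{sec:control}

For $\theta\in\Theta$, define
\[
 S_\theta h(t)=\int_0^1\frac{\varphi_\theta(t)}{\varphi_\theta(\rho t)}\,h(\rho t)\,\frac{\dd\rho}\rho .
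\]

\begin{theorem}[The KSD dominates the MMD]\label{thm:hardy}
Let $\theta\in\Theta$ and let $\Q$ be a law on $\R^d$ with a finite mean. The operator $S_\theta$ has norm at most $2/p$ on $H$, and
\begin{equation}\label{eq:inversion}
 \varphi_\Q-\varphi_\theta=S_\theta D_{\Q,\theta}.
\end{equation}
Consequently,
\begin{equation}\label{eq:hardy}
 \MMD(\Q,\PP_\theta)\le\frac2p\,\KSD(\Q\|\PP_\theta).
\end{equation}
For each $\theta\in\Theta_1$ the constant $2/p$ is optimal, even among laws $\Q\in\G_d$. For the IMQ kernel $k(x)=(1+\|x\|^2/\sigma^2)^{p/2-1}$ and $\theta\in\Theta_1$,
\begin{equation}\label{eq:imq}
 \MMD'(\Q,\PP_\theta)\le\frac{2\sqrt{d+2}}p\,\KSD_k(\Q\|\PP_\theta),
\end{equation}
where $\MMD'$ has bandwidth $\sigma'=\sigma\sqrt{1+2/d}$.
\end{theorem}

\begin{remark}
By Proposition~\ref{prop:mmd}, for these two kernels the conclusion of \citet[Theorem~5.7]{GMM} holds for every sequence of laws with finite means. The laws need not be MGGC, and no uniform moment bound is needed. Identity \eqref{eq:inversion} follows the method of \citet{Tikh}, see also \citet{AMPS}; it is the Fourier counterpart of the semigroup solution of \citet{AH}. The bound on $S_\theta$ is a form of Hardy's inequality.
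\end{remark}

\begin{proof}
\textbf{Step 1: integration along rays.}
By \eqref{eq:radial},
\[
 \frac{\dd}{\dd\rho}\,\frac{\varphi_\Q(\rho t)}{\varphi_\theta(\rho t)}=\frac{D_{\Q,\theta}(\rho t)}{\rho\,\varphi_\theta(\rho t)} .
\]
The right-hand side is integrable on $(0,1]$, and the ratio tends to $1$ as $\rho\to0$. Integrating and multiplying by $\varphi_\theta(t)$ gives \eqref{eq:inversion}.

\step{Step 2: the norm of $S_\theta$.}
Let $c$ be the normalising constant of the density of $R$. For $\rho\le1$, a change of variable gives
\[
 \nL{h(\rho\,\cdot)}^2=c\rho^p\int_0^\infty\E|h(r\xi)|^2\,r^{-1-p}e^{-\sigma^2r^2/(2\rho^2)}\,\dd r\le\rho^p\nL h^2 .
\]
The ratio in the definition of $S_\theta$ has modulus at most $1$, by \eqref{eq:radial}. Minkowski's inequality yields $\nL{S_\theta h}\le\nL h\int_0^1\rho^{p/2-1}\dd\rho=(2/p)\nL h$.

\step{Step 3: optimality.}
Fix a unit vector $\omega\in\R_+^d$. For $L>1$, let $\theta'=(0,\nu')$, where $\nu'$ is the image of $\tau^{-1-p/2}\mathbf 1_{[1,L]}(\tau)\dd\tau$ under $\tau\mapsto\tau\omega$. Since $g_{\tau\omega}=\tau\partial_\tau\psi_{\tau\omega}$, an integration by parts gives
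\[
 g_{\theta'}-\tfrac p2\psi_{\theta'}=L^{-p/2}\psi_{L\omega}-\psi_\omega .
\]
This is bounded in $H$ uniformly in $L$, because
\[
 \nL{\psi_{\tau\omega}}^2\le c\tau^p\int_0^\infty\E|\psi_\omega(r\xi)|^2r^{-1-p}\,\dd r
\]
and the integral is finite. As $L\to\infty$, $-\operatorname{Re}g_{\theta'}(t)$ increases to a limit which is at least $|\ip\omega t|^{p/2}/p$ for $\|t\|\le1$. This function is not square integrable for $\Lambda$ near $0$. Hence $\nL{\varphi_\theta g_{\theta'}}\to\infty$, and so $\nL{\varphi_\theta\psi_{\theta'}}/\nL{\varphi_\theta g_{\theta'}}\to2/p$.

Now take $\Q_\varepsilon=\PP_{\theta+\varepsilon\theta'}$. Then $\KSD(\Q_\varepsilon\|\PP_\theta)\le\varepsilon\nL{\varphi_\theta g_{\theta'}}$, while Fatou's lemma gives $\liminf_{\varepsilon\to0}\varepsilon^{-1}\MMD(\Q_\varepsilon,\PP_\theta)\ge\nL{\varphi_\theta\psi_{\theta'}}$. This proves optimality.

\step{Step 4: the IMQ kernel.}
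Let $\lambda=\sigma/\sigma'$ and $\mathbf D=\mathbf D_{\Q,\theta}$, so that $\KSD_k^2=\E\|\mathbf D(R\xi)\|^2$. Since $D_{\Q,\theta}=\im\ip t{\mathbf D}$, the squared multiquadric KSD with bandwidth $\sigma'$ is at most
\[
 \E\bigl[\|\xi\|^2\|\mathbf D(\lambda R\xi)\|^2\bigr]
 =\lambda^{-d-2}\,\E\bigl[\|\xi\|^2e^{-\|\xi\|^2/d}\|\mathbf D(R\xi)\|^2\bigr]\le(d+2)\,\KSD_k^2 .
\]
We used $xe^{-x/d}\le d/e$ and $\lambda^{-d}\le e$. Now apply \eqref{eq:hardy}.
\end{proof}

The choice of kernel matters, as the next result shows.

\begin{proposition}[Failure of the Gaussian kernel]\label{prop:gauss}
Let $d\ge2$, let $k$ be a Gaussian kernel and let $\theta\in\Theta_1$. There are $\theta_l\in\bigcup_n\G_{d,n}$ such that $\KSD_k(\PP_{\theta+\theta_l}\|\PP_\theta)\to0$, although $\PP_{\theta+\theta_l}(B)\to0$ for every bounded set $B$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:gauss}.
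\end{proof}

\section{The MSDE on the whole class}\label{sec:msde}

Let $Y_1,Y_2,\dots$ be i.i.d.\ with law $\PP_{\theta_0}$, where $\theta_0=(a_0,\nu_0)$. Let $\QN$ be the empirical measure and $\varphi_N$ its characteristic function. We abbreviate $\varphi_0=\varphi_{\theta_0}$ and set
\[
 V_N(\theta)=\KSD^2(\QN\|\PP_\theta)=\nL{\ip t{\nabla\varphi_N}-\varphi_Ng_\theta}^2,\qquad \theta\in\Theta .
\]
This is a convex quadratic function of $\theta$. It is finite exactly when $g_\theta\in H$, because $|\varphi_N|\ge1/2$ near $0$ and $g_\theta$ grows at most linearly.

\subsection{Strong consistency and rate of convergence}

\paragraph{Scope.} The minimisation runs over all of $\Theta$, with no penalty and no constraint. The measure $\nu_0$ may be diffuse, and may have unbounded support and infinite mass.

\begin{theorem}[Strong consistency and optimal rate on $\G_d$]\label{thm:main}
\leavevmode
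\begin{enumerate}
\item For every sample, $V_N$ has a unique minimiser $\hth=(\widehat a_N,\widehat\nu_N)$ on $\Theta$, and $\PP_\hth$ depends continuously on the sample. The minimum equals the infimum of $V_N$ over $\bigcup_n\G_{d,n}$.
\item If $\theta_0\in\Theta_1$, then almost surely $\MMD(\PP_\hth,\PP_{\theta_0})\to0$, $\PP_\hth\Rightarrow\PP_{\theta_0}$ and $\widehat\nu_N\to\nu_0$ vaguely. If moreover $\supp\nu_0$ spans $\R^d$, then $\PP_\hth\to\PP_{\theta_0}$ in total variation almost surely.
\item If $\PP_{\theta_0}$ has a covariance matrix $\Sigma$ with $\tr\Sigma\le v$, then for all $N$ and $d$,
\[
 \E\,\MMD^2(\PP_\hth,\PP_{\theta_0})\le\Bigl(1+\frac2p\sqrt{1+3(2-p)v/\sigma^2}\Bigr)^2\,\frac vN .
\]
\item If $v\le\sigma^2$, the maximal risk $\E\,\MMD^2$ of any estimator over the laws in \textup{(iii)} is at least $cv/N$, where $c>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

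\begin{remark}
For $p=1$ and $\sigma^2\ge v$, the bound in (iii) is $25v/N$. The comparison \eqref{eq:basic} below is the usual one for minimum distance estimators \citep[see][]{CAA}. Theorem~\ref{thm:hardy} makes it available for the KSD, which is not a distance but, unlike the MMD, is convex in $\theta$.
\end{remark}

\begin{proof}
\textbf{Step 1: existence and uniqueness.}
We have $V_N(0)<\infty$. Along a minimising sequence $(\theta_l)$, inequality \eqref{eq:hardy} gives
\[
 \nL{1-\varphi_{\theta_l}}\le\max_j\|Y_j\|+\tfrac2p\,V_N(\theta_l)^{1/2}.
\]
By Propositions~\ref{prop:mmd} and~\ref{prop:closure}, a subsequence satisfies $\PP_{\theta_l}\Rightarrow\PP_\theta$ and $g_{\theta_l}\to g_\theta$ pointwise. By Fatou's lemma, $\theta$ is a minimiser. By strict convexity of the squared norm, all minimisers have the same $\varphi_Ng_\theta$. The analytic function $\varphi_N$ is non-zero almost everywhere, so $g_\theta$ and $\theta$ are unique.

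When $g_\theta\in H$, $V_N(\theta)$ is continuous in the sample. The same compactness argument, applied to the minimisers along a convergent sequence of samples, thus shows that each of their weak limit points is the minimiser for the limiting sample. This gives continuity. The last claim of (i) is proved in Appendix~\ref{app:density}.

\step{Step 2: consistency.}
We apply \eqref{eq:hardy} with the target $\PP_\hth$ and use $V_N(\hth)\le V_N(\theta_0)$:
\begin{equation}\label{eq:basic}
 \MMD(\PP_\hth,\PP_{\theta_0})\le\tfrac2p\,V_N(\theta_0)^{1/2}+\MMD(\QN,\PP_{\theta_0})\le\tfrac4p\,V_N(\theta_0)^{1/2}.
\end{equation}
The function $D_{\QN,\theta_0}$ is the average of the i.i.d.\ elements $\zeta_j=(\im\ip t{Y_j}-g_{\theta_0})e_{Y_j}$ of $H$. They are centred, and $\nL{\zeta_j}\le\|Y_j\|+\nL{g_{\theta_0}}$ is integrable. The strong law of large numbers in $H$ gives $V_N(\theta_0)\to0$ almost surely. Propositions~\ref{prop:mmd} and~\ref{prop:closure} then give (ii).

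\step{Step 3: the upper bound.}
First, $N\,\E\,\MMD^2(\QN,\PP_{\theta_0})=\int(1-|\varphi_0|^2)\dd\Lambda\le\int t^\top\Sigma t\,\dd\Lambda\le v$. Next, $|g_s(t)-\im\ip st|\le\ip st^2$ implies $|g_{\theta_0}(t)-\im\ip t{\E Y_1}|\le t^\top\Sigma t$. Therefore
\[
 N\,\E V_N(\theta_0)=\E\nL{\zeta_1}^2\le\int\bigl(t^\top\Sigma t+(t^\top\Sigma t)^2\bigr)\dd\Lambda\le v+3v^2\,\E R^2 .
\]
Taking $L^2$ norms in the first inequality of \eqref{eq:basic} gives (iii).

\step{Step 4: the lower bound.}
Let $\delta=1/(2\sqrt N)$. Consider the exponential laws $\PP$ and $\PP'$ on the first axis with means $\sqrt v$ and $(1-\delta)\sqrt v$. Then $N\,\mathrm{KL}(\PP'\|\PP)=N(-\delta-\log(1-\delta))\le1/4$, and $|\varphi_\PP-\varphi_{\PP'}|\ge\delta\sqrt v\,|t_1|/(1+vt_1^2)$. Jensen's inequality for the probability with density $\xi_1^2$ gives
\[
 \MMD^2(\PP,\PP')\ge\delta^2v\,\E\frac{\xi_1^2}{(1+vR^2\xi_1^2)^2}\ge\frac{\delta^2v}{(1+3v\,\E R^2)^2}\ge\frac v{196N}.
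\]
Le Cam's two-point method \citep[Chapter~2]{Tsy} gives (iv).
\end{proof}

\subsection{Limit law and asymptotic normality}

Let $\mathcal C$ be the closure in $H$ of the convex cone
\[
 \mathcal C_0=\{\lambda\varphi_0(g_\theta-g_{\theta_0}):\ \lambda\ge0,\ \theta\in\Theta,\ g_\theta\in H\},
\]
and let $\Pi$ be the metric projection onto $\mathcal C$. Projections onto tangent cones are classical in finite-dimensional constrained estimation \citep{Chernoff,Geyer}.

\begin{theorem}[Limit law on $\G_d$]\label{thm:clt}
Suppose that $\E\|Y_1\|^2<\infty$, and let $G$ be the centred Gaussian element of $H$ with the covariance of $\zeta_1$. Then
\[
 \sqrt N(\varphi_\hth-\varphi_0)\xrightarrow{\ d\ }S_{\theta_0}\Pi G\qquad\text{in }H.
\]
Assume in addition:
\begin{enumerate}
\item[\textup{(A)}] for every $x$ in some non-empty open subset of $(0,\infty)^d$, the set $\{\tau>0:\tau x\in\supp\nu_0\}$ has an accumulation point in $(0,\infty)$.
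\end{enumerate}
Then $\sqrt N\,\MMD(\PP_\hth,\QN)\to0$ in probability. The limit is then Gaussian, and equal to that of $\sqrt N(\varphi_N-\varphi_0)$.
\end{theorem}

\begin{remark}
Condition (A) holds if $\supp\nu_0$ has an interior point. For $d=1$ it holds for every non-zero diffuse $\nu_0$. In these cases the MSDE is an MGGC law which agrees with the empirical measure to first order.
\end{remark}

\begin{proof}
Let $G_N=\sqrt N D_{\QN,\theta_0}$. By the central limit theorem in $H$, $G_N$ converges in law to $G$, so $(G_N)$ is tight. Put
\[
 h_N=\sqrt N\varphi_N(g_\hth-g_{\theta_0}),\qquad \tilde h_N=\sqrt N\varphi_0(g_\hth-g_{\theta_0})\in\mathcal C_0 .
\]
Then $\sqrt ND_{\QN,\hth}=G_N-h_N$. By minimality, $\nL{G_N-h_N}\le\nL{G_N}$, so $\nL{h_N}=O_P(1)$.

\step{Step 1: $h_N-\tilde h_N=o_P(1)$.}
On $\{\|t\|\le1\}$ the difference is $h_N(1-\varphi_0/\varphi_N)$, and $\varphi_0/\varphi_N\to1$ uniformly there, almost surely. By Theorem~\ref{thm:main}(ii) and Proposition~\ref{prop:closure}(i),
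\[
 \epsilon_N:=\sup_{\|t\|>1}\|t\|^{-2}|g_\hth(t)-g_{\theta_0}(t)|\to0\qquad\text{almost surely.}
\]
On $\{\|t\|>1\}$ the squared norm of the difference is at most $\epsilon_N^2\int N|\varphi_N-\varphi_0|^2\|t\|^4\dd\Lambda$. The expectation of this integral is at most $\int\|t\|^4\dd\Lambda<\infty$.

\step{Step 2: $h_N-\Pi G_N=o_P(1)$.}
Let $h=\lambda\varphi_0(g_\theta-g_{\theta_0})\in\mathcal C_0$. For $N\ge\lambda^2$, the point $\theta_0+\lambda N^{-1/2}(\theta-\theta_0)$ lies in $\Theta$. Comparing $\hth$ with this point gives
\[
 \nL{G_N-h_N}\le\nL{G_N-h}+\lambda\nL{(\varphi_N-\varphi_0)(g_\theta-g_{\theta_0})}.
\]
The last term tends to $0$ almost surely, by dominated convergence. Given $\epsilon>0$, choose a compact set $\mathcal K$ which contains each $G_N$ with probability at least $1-\epsilon$. The compact set $\Pi\mathcal K$ lies within $\epsilon$ of a finite subset of $\mathcal C_0$. Applying the last display to this finite set shows that $\nL{G_N-h_N}\le\nL{G_N-\Pi G_N}+o_P(1)$. Since $\tilde h_N\in\mathcal C$, the projection inequality and Step~1 give
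\[
 \nL{\tilde h_N-\Pi G_N}^2\le\nL{G_N-\tilde h_N}^2-\nL{G_N-\Pi G_N}^2\le o_P(1).
\]

\step{Step 3: return to characteristic functions.}
Almost surely $\varphi_\hth\to\varphi_0$ pointwise. Minkowski's inequality and dominated convergence, with the bounds of Step~2 of Theorem~\ref{thm:hardy}, give $S_\hth h\to S_{\theta_0}h$ for every $h\in H$. The operators are uniformly bounded, so the convergence is uniform on compact sets. The sequence $G_N-\Pi G_N$ is tight. Applying \eqref{eq:inversion} twice with $\Q=\QN$, we obtain
\[
 \sqrt N(\varphi_\hth-\varphi_0)=S_{\theta_0}G_N-S_\hth(G_N-h_N)=S_{\theta_0}\Pi G_N+o_P(1).
\]
This proves the first claim. Since $S_{\theta_0}G_N=\sqrt N(\varphi_N-\varphi_0)$, it remains to show that (A) implies $\mathcal C=H$.

\step{Step 4: the cone under (A).}
Let $s\in\supp\nu_0$, and let $B$ be a small ball around $s$. Take $\theta=\theta_0\pm(0,\nu_0|_B)$ and $\lambda=1/\nu_0(B)$, and shrink $B$. This shows that $\pm\varphi_0g_s\in\mathcal C$. So $\mathcal C$ contains the closed span of these functions. Let $h\in H$ be orthogonal to all of them, and set
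\[
 F(x)=\int(e_x-1)\varphi_0\bar h\,\dd\Lambda .
\]
Then $|F(x)|\le\|x\|\nL h$, and $F$ is real analytic on $\R^d$ because of the exponential moments of $\Lambda$. Moreover $\E F(sE)=0$ for $s\in\supp\nu_0$. For $x$ as in (A), the analytic function
\[
 \tau\mapsto\E F(\tau xE)=\tau^{-1}\int_0^\infty e^{-z/\tau}F(zx)\,\dd z
\]
has a non-isolated zero, so it vanishes identically. Uniqueness of Laplace transforms gives $F(x)=0$. Thus $F$ vanishes on an open set, and hence everywhere. Since $\nabla F$ is the Fourier transform of the finite measure $\im t\varphi_0\bar h\,\Lambda$, we conclude that $h=0$.
\end{proof}

\subsection{Discrete case: recovery of the atoms}\label{sec:atoms}

Suppose now that $\nu_0=\sum_{j=1}^n\alpha_j\delta_{s_j}$, with $\alpha_j>0$ and distinct $s_j\in\mathcal O$. Put $s_0=0$, and let $B_0,\dots,B_n$ be disjoint closed balls centred at $s_0,\dots,s_n$, intersected with $\R_+^d$. Let $\varrho(s)=1\wedge\min_{0\le j\le n}\|s-s_j\|^2$. For $\theta=(a,\nu)\in\Theta$, define
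\[
 \Delta(\theta)=\int\varrho\,\dd\nu+\Bigl\|a+\int_{B_0}s\,\dd\nu-a_0\Bigr\|
 +\sum_{j=1}^n\Bigl(|\nu(B_j)-\alpha_j|+\Bigl\|\int_{B_j}(s-s_j)\,\dd\nu\Bigr\|\Bigr).
\]
This quantity controls the mass and the barycentre of $\nu$ near each true atom, as well as the mass outside the balls.

\begin{theorem}[Parametric rate for the atoms]\label{thm:atoms}
There are $C,L<\infty$, depending on $\theta_0$ and on the balls, such that
\begin{equation}\label{eq:stab}
 \Delta(\theta)\le C\Bigl(\int_{\|t\|\le L}|g_\theta-g_{\theta_0}|^2\,\dd t\Bigr)^{1/2}\qquad\text{for all }\theta\in\Theta .
\end{equation}
Consequently, $\Delta(\hth)\to0$ almost surely and $\Delta(\hth)=O_P(N^{-1/2})$.
\end{theorem}

The proof uses a dual certificate, an idea from super-resolution \citep{CFG} which \citet{DGMM} applied to mixtures. Here the certificate must also control the behaviour of $\nu$ at $0$ and at infinity.

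\begin{proof}
\textbf{Step 1: test functions.}
For a real Schwartz function $F$, let $\eta_F(s)=\E F(sE)-F(0)$. The map $F\mapsto\eta_F$ is continuous into $C_b^2(\R_+^d)$. Let $\mathcal E$ be the space of the $\eta_F$ for which $F(x)=\int e_x\chi\,\dd t$ with $\chi\in C_c^\infty$ Hermitian. For such a function $\eta$, Fubini's theorem gives
\begin{equation}\label{eq:dual}
 I_\eta(\theta):=\ip a{\nabla\eta(0)}+\int\eta\,\dd\nu=\int g_\theta\chi\,\dd t .
\end{equation}
So $|I_\eta(\theta)-I_\eta(\theta_0)|$ is bounded by the right-hand side of \eqref{eq:stab}, with $C$ and $L$ depending on $\eta$.

\step{Step 2: the closure of $\mathcal E$.}
The closure $\overline{\mathcal E}$ in $C_b^2(\R_+^d)$ contains $\eta_F$ for every real Schwartz function $F$. Write $s^*=s/(1+|s|)$. If $F(x)=x^\beta e^{-|x|}$ on $\R_+^d$, then $\E F(sE)=|\beta|!\,(1-|s^*|)(s^*)^\beta$. Hence $\overline{\mathcal E}$ contains
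\[
 s\mapsto(1-|s^*|)\,q(s^*)-q(0)
\]
for every polynomial $q$. The map $s\mapsto s^*$ is bounded with bounded derivatives. By polynomial approximation in $C^2$, the same holds for every smooth $q$. Given $u\in C_c^\infty(\R^d)$, take $q(y)=u(y/(1-|y|))/(1-|y|)$, extended by $0$ for $|y|\ge1$. This shows that $u-u(0)\in\overline{\mathcal E}$.

\step{Step 3: the certificate.}
Let $J\eta=\bigl((\eta(s_j))_{1\le j\le n},(\nabla\eta(s_j))_{0\le j\le n}\bigr)$. By Step~2, $J$ maps $\overline{\mathcal E}$ onto $\R^{n+(n+1)d}$. The subspace $J\mathcal E$ is therefore dense, so it is the whole space. Correcting approximations with a linear right inverse of $J|_{\mathcal E}$ shows that $\mathcal E\cap\ker J$ is dense in $\overline{\mathcal E}\cap\ker J$.

The latter space contains a smooth function which equals $\|s-s_j\|^2$ on each $B_j$, is positive elsewhere, and equals $1$ outside a compact set. If $\eta\in\mathcal E\cap\ker J$ is close enough to it, then $\operatorname{Hess}\eta\succeq I_d$ on the convex sets $B_j$, and $\eta$ is bounded below by a positive constant outside them. Thus $\eta\ge c\varrho$ for some $c>0$, and
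\[
 c\int\varrho\,\dd\nu\le I_\eta(\theta)=I_\eta(\theta)-I_\eta(\theta_0).
\]

\step{Step 4: conclusion.}
For any $\eta\in\mathcal E$, Taylor's formula shows that $I_\eta(\theta)-I_\eta(\theta_0)$ differs by at most $C_\eta\int\varrho\,\dd\nu$ from
\[
 \Bigl\langle\nabla\eta(0),\,a+\int_{B_0}s\,\dd\nu-a_0\Bigr\rangle
 +\sum_{j=1}^n\Bigl(\eta(s_j)(\nu(B_j)-\alpha_j)+\Bigl\langle\nabla\eta(s_j),\int_{B_j}(s-s_j)\,\dd\nu\Bigr\rangle\Bigr).
\]
Letting $J\eta$ run through the canonical basis and using \eqref{eq:dual} proves \eqref{eq:stab}. Almost surely, $\varphi_N\to\varphi_0$ uniformly on $\{\|t\|\le L\}$, and $\varphi_0$ has no zero. Hence, for large $N$,
\[
 \Delta(\hth)\le C'\nL{\varphi_N(g_\hth-g_{\theta_0})}\le2C'\,V_N(\theta_0)^{1/2}.
\]
Steps 2 and 3 of the proof of Theorem~\ref{thm:main} complete the argument.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Isotropic kernels and the $U$-statistic}

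\paragraph{Scope.} We return to the criterion of \citet{GMM}. For a radial kernel $k$, let
\[
 U_N(\theta)=\frac1{N(N-1)}\sum_{i\ne j}K_\theta(Y_i,Y_j),\qquad
 \mathcal A_N=\{\theta\in\Theta_1:U_N(\theta)\le U_N(\theta_0)+1/N\}.
\]
The set $\mathcal A_N$ contains the minimisers of $U_N$ over every model that includes $\theta_0$.

\begin{theorem}[The $U$-statistic estimator without constraints]\label{thm:U}
Let $\theta_0\in\Theta_1$.
\begin{enumerate}
\item For the IMQ kernel of Theorem~\ref{thm:hardy}, $\sup_{\theta\in\mathcal A_N}\MMD'(\PP_\theta,\PP_{\theta_0})\to0$ almost surely. This supremum is $O_P(N^{-1/2})$ if $\E\|Y_1\|^2<\infty$.
\item For every radial kernel, including the Gaussian one, and $\theta_0$ as in Section~\ref{sec:atoms}, $\sup_{\theta\in\mathcal A_N}\Delta(\theta)$ tends to $0$ almost surely and is $O_P(N^{-1/2})$.
\end{enumerate}
\end{theorem}

\begin{remark}[The role of $\Theta_c$]
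Let $\theta_0\in\G_{d,n}$ have exactly $n$ atoms. If $\theta\in\G_{d,n}$ and $\Delta(\theta)<\min_j\alpha_j$, then each of $B_1,\dots,B_n$ contains exactly one atom of $\theta$. By (ii), global minimisers over the unconstrained class $\G_{d,n}$ are therefore strongly consistent and $\sqrt N$-consistent after relabelling. If $\theta_0$ is interior to a set $\Theta_c$, they coincide for large $N$ with the minimisers over $\Theta_c$, and share their limit law. The failure of consistency outside $\Theta_c$ discussed in \citet[Section~6.1]{GMM} can thus concern only the labels of the atoms, as long as the weights are non-negative and the minimum is global.
\end{remark}

\begin{proof}
\textbf{Step 1: a bound on $m_\theta$.}
By $\cosh\ge1$ and Chebyshev's association inequality,
\[
 \tfrac12\bigl(k(x+u)+k(x-u)\bigr)\ge\E\bigl[e^{-W^2\|x\|^2/2}e^{-W^2\|u\|^2/2}\bigr]\ge k(x)k(u).
\]
The measure $\ip{M_\theta(\dd y)}{M_\theta(\dd y')}$ is positive. Symmetrising in $(i,j)$, we get
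\[
 \|\varphi_Nm_\theta\|_k^2=\frac1{N^2}\sum_{i,j}\iint k(y-y'+Y_i-Y_j)\ip{M_\theta(\dd y)}{M_\theta(\dd y')}\ge\|\varphi_N\|_k^2\,\|m_\theta\|_k^2 .
\]
Write $V_N^k(\theta)=\KSD_k^2(\QN\|\PP_\theta)$. Then $\|\varphi_Nm_\theta\|_k\le V_N^k(\theta)^{1/2}+N^{-1}\sum_j\|Y_j\|$, and $\|\varphi_N\|_k\to\|\varphi_0\|_k>0$. So there is a constant $C$ such that, almost surely for large $N$, $\|m_\theta\|_k^2\le C(1+V_N^k(\theta))$ for all $\theta\in\Theta_1$.

\step{Step 2: the diagonal terms.}
We have $V_N^k(\theta)=\frac{N-1}NU_N(\theta)+N^{-2}\sum_j\|Y_j-m_\theta\|_k^2$. Thus, for $\theta\in\mathcal A_N$,
\[
 V_N^k(\theta)\le r_N^2+\frac2N\|m_\theta\|_k^2,\qquad r_N^2:=V_N^k(\theta_0)+\frac1N+\frac2{N^2}\sum_j\|Y_j\|^2 .
\]
By Step~1, $\sup_{\mathcal A_N}V_N^k\le C'r_N^2$ for large $N$. The strong law gives $V_N^k(\theta_0)\to0$ and $\max_j\|Y_j\|/N\to0$, so $r_N\to0$ almost surely. With a finite variance, $\E r_N^2=O(1/N)$.

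Claim (i) follows from \eqref{eq:imq}, applied to $\QN$ with the targets $\PP_\theta$ and $\PP_{\theta_0}$. For large $N$, the right-hand side of \eqref{eq:stab} is at most a constant times $\|\varphi_N(m_\theta-m_{\theta_0})\|_k\le V_N^k(\theta)^{1/2}+V_N^k(\theta_0)^{1/2}$. This gives (ii).
\end{proof}

\subsection{Laws without moments}

The assumption of a finite mean can be removed by exponential tilting. The same weight appears in the shifted moments of \citet{Laverny22}, and tilted kernels are used by \citet{Barp24}.

Let $w(x)=e^{-|x|}$. For a law $\Q$ on $\R_+^d$, put $\ell_\Q=\int w\,\dd\Q$ and $\Q^*=w\Q/\ell_\Q$. For $\theta=(a,\nu)\in\Theta$, let $\theta^*=(a,\nu^*)\in\Theta_1$, where $\nu^*$ is the image of $\nu$ under $s\mapsto s^*=s/(1+|s|)$. The factorisation $1+|s|-\im\ip st=(1+|s|)(1-\im\ip{s^*}t)$ gives
\[
 \ell_{\PP_\theta}=e^{-\Phi_\theta},\qquad\PP_\theta^*=\PP_{\theta^*}.
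\]
A change of variable gives $wM_\theta=M_{\theta^*}$. Hence $\T_\theta(wf)=w\,\T_{\theta^*}f$ is well defined for every $\theta\in\Theta$ and every bounded $f$. The KSD of the kernel $w(x)K(x,y)w(y)$ is therefore
\[
 \KSD^*(\Q\|\PP_\theta)=\ell_\Q\,\KSD(\Q^*\|\PP_{\theta^*}).
\]
Let $\MMD^*$ be the MMD with feature map $x\mapsto w(x)(1,e_x-1)\in\R\times H$. This map is continuous and has norm at most $1$.

The distance $\MMD^*$ metrises weak convergence of laws on $\R_+^d$. Indeed, weak convergence implies convergence of the means of a bounded continuous feature map. Conversely, if $\MMD^*(\Q_l,\PP)\to0$, then $\ell_{\Q_l}\to\ell_\PP>0$ and $\MMD(\Q_l^*,\PP^*)\to0$. So $w\Q_l\Rightarrow w\PP$, and $\Q_l\to\PP$ vaguely, hence weakly.

\begin{definition}[Tilted MSDE]
Let $\ell_N=\ell_{\QN}$. A \emph{tilted MSDE} is a measurable estimator $\check\theta_N$ which minimises $\KSD^*(\QN\|\PP_\theta)$ to within $N^{-1/2}$ under the linear constraint $\Phi_\theta=-\log\ell_N$.
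\end{definition}

The problem is again convex. A measurable choice exists because $\{g_{\theta^*}:\Phi_\theta=1\}$ is a separable subset of $H$.

\begin{theorem}[Uniform rate on $\G_d$]\label{thm:tilt}
For all $d$ and $N$,
\[
 \sup_{\theta_0\in\Theta}\E\,\MMD^*(\PP_{\check\theta_N},\PP_{\theta_0})^2\le\frac{(1+7/p)^2}N .
\]
For every $\theta_0\in\Theta$, almost surely $\PP_{\check\theta_N}\Rightarrow\PP_{\theta_0}$. The convergence holds in total variation if $\supp\nu_0$ spans $\R^d$.
\end{theorem}

\begin{proof}
If $\theta_0=0$, then $\check\theta_N=0$. Assume that $\Phi_0:=\Phi_{\theta_0}>0$, and let $\ell_0=e^{-\Phi_0}$.

\step{Step 1: a feasible competitor.}
By the constraint and \eqref{eq:hardy},
\[
 \MMD^*(\PP_{\check\theta_N},\QN)=\ell_N\,\MMD(\PP^*_{\check\theta_N},\QN^*)\le\tfrac2p\,\KSD^*(\QN\|\PP_{\check\theta_N}).
\]
The parameter $\lambda\theta_0$, with $\lambda=-\log(\ell_N)/\Phi_0\ge0$, satisfies the constraint. Also $\nL{g_{\theta_0^*}}\le|a_0|+\int|s^*|\,\dd\nu_0\le\Phi_0$. Hence $\KSD^*(\QN\|\PP_{\lambda\theta_0})\le A_N+A_N'$, where
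\[
 A_N=\KSD^*(\QN\|\PP_{\theta_0}),\qquad A_N'=\ell_N|\lambda-1|\Phi_0=\ell_N|\log(\ell_N/\ell_0)| .
\]
It follows that
\begin{equation}\label{eq:tilt}
 \MMD^*(\PP_{\check\theta_N},\PP_{\theta_0})\le\MMD^*(\QN,\PP_{\theta_0})+\tfrac2p\bigl(A_N+A_N'+N^{-1/2}\bigr).
\end{equation}

\step{Step 2: uniform bounds.}
The first term has second moment at most $1/N$. The term $A_N$ is the norm of the average of the centred i.i.d.\ elements $w(Y_j)(\im\ip t{Y_j}-g_{\theta_0^*})e_{Y_j}$, whose norms are at most $w(Y_j)(|Y_j|+\Phi_0)$. Since $\E w(Y_1)^2\le\ell_0$,
\[
 (N\,\E A_N^2)^{1/2}\le e^{-1}+\Phi_0e^{-\Phi_0/2}\le3/e .
\]
For $0<x\le1$ we have $x|\log(x/\ell_0)|\le(1+\Phi_0)|x-\ell_0|$: use $\log u\le u-1$ if $x\le\ell_0$, and the mean value theorem otherwise. Thus $N\,\E(A_N')^2\le(1+\Phi_0)^2e^{-\Phi_0}\le4/e$. The risk bound follows from \eqref{eq:tilt} and $2(3/e+2/\sqrt e+1)<7$. By the strong law, every term on the right of \eqref{eq:tilt} tends to $0$ almost surely. Proposition~\ref{prop:closure}(ii) gives the last claim.
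\end{proof}

\appendix
\refstepcounter{section}
\renewcommand{\thesubsection}{\thesection-\arabic{subsection}}
\section*{Appendix}

\subsection{Proof of Proposition~\ref{prop:closure} (weak limits)}\label{app:closure}

\paragraph{Part (i).}
Write $s=\tau\omega$, with $\tau=|s|$ and $\omega$ in the unit simplex $\mathbb S$. On the compact space $[0,\infty]\times\mathbb S$, let $\mu_l$ be the measure $\log(1+\tau)\nu_l$ plus an atom of mass $|a_l|$ at $(0,a_l/|a_l|)$. Its total mass is $\Phi_{\theta_l}=-\log\int e^{-|x|}\dd\PP_{\theta_l}$, which converges. With \eqref{eq:gs}, this gives the uniform bound on $g_{\theta_l}$.

Let $\mu$ be a weak limit point of $(\mu_l)$. Set $a=\int_{\{\tau=0\}}\omega\,\dd\mu$, and $\nu=\mu/\log(1+\tau)$ on $\{0<\tau<\infty\}$. For $u\in(0,\infty)^d$, the function $\log(1+\tau\ip\omega u)/\log(1+\tau)$ extends continuously, with values $\ip\omega u$ at $\tau=0$ and $1$ at $\tau=\infty$. The Laplace exponent of the limit law is therefore
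\[
 \ip au+\int\log(1+\ip su)\,\nu(\dd s)+\mu(\tau=\infty).
\]
Letting $u\to0$ gives $\mu(\tau=\infty)=0$, so the limit is $\PP_{(a,\nu)}$. The function $g_{\tau\omega}(t)/\log(1+\tau)$ also extends continuously in $(\tau,\omega,t)$, with boundary values $\im\ip\omega t$ and $0$. This gives the stated convergences along the subsequence. By identifiability, $(a,\nu)$ does not depend on the subsequence.

\paragraph{Part (ii).}
Choose $d$ linearly independent points of $\supp\nu$, with small disjoint neighbourhoods $O_1,\dots,O_d$ that are relatively compact in $\mathcal O$. We may assume that every matrix whose $j$-th column lies in $O_j$ for all $j$ has an inverse of norm at most $C$. By vague convergence, there is $\alpha>0$ such that $\nu$, and $\nu_l$ for large $l$, give mass at least $\alpha$ to each $O_j$.

The L\'evy measure of $\PP_{\theta_l}$ is the image of $\nu_l\otimes z^{-1}e^{-z}\dd z$ under $(s,z)\mapsto zs$ \citep[Section~4.3]{GMM}. So $\PP_{\theta_l}$ is the law of
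\[
 X'+\sum_{j=1}^d\sum_{i\ge1}Z_{j,i}U_{j,i}.
\]
Here $Z_{j,1}>Z_{j,2}>\dots$ are the points of a Poisson process with intensity $\alpha z^{-1}e^{-z}\dd z$, and the $U_{j,i}$ have law $\nu_l(\cdot\cap O_j)/\nu_l(O_j)$. The $d$ processes, the marks $U_{j,i}$ and $X'$ are independent.

Condition on everything except $Z=(Z_{1,1},\dots,Z_{d,1})$. The coordinates of $Z$ are then independent, with densities $q_{Z_{j,2}}$, where $q_y(z)\propto z^{-1}e^{-z}\mathbf 1_{z>y}$. Translating the sum by $x$ amounts to translating $Z$ by a vector of norm at most $C\|x\|$. Hence
\[
 \|\PP_{\theta_l}-\PP_{\theta_l}*\delta_x\|_{\rm TV}\le d\;\E\sup_{|r|\le C\|x\|}\|q_{Z_{1,2}}-q_{Z_{1,2}}(\cdot-r)\|_{L^1}.
\]
The right-hand side does not depend on $l$, is bounded, and tends to $0$ with $x$ by dominated convergence. The same bound holds for $\PP_\theta$. Convolution with $\mathcal N(0,\epsilon I_d)$ thus changes all these laws by a uniformly small amount in total variation when $\epsilon$ is small. For fixed $\epsilon$, the smoothed densities converge pointwise, and so in $L^1$ by Scheff\'e's lemma. \qed

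\subsection{Proof of Proposition~\ref{prop:gauss} (Gaussian kernel)}\label{app:gauss}

Let $\omega$ be uniform on the unit quarter circle of $\R_+^2\times\{0\}^{d-2}$. For $l\ge2$, put $\epsilon=(\log l)^{-3/4}$ and $\theta_l'=(0,\epsilon\,\mathrm{Law}(l\omega))$. The variation of $M_{\theta_l'}$ has planar density $(2\epsilon/\pi)e^{-\|y\|/l}/\|y\|$ on the quadrant. Its part in the unit disc has mass at most $\epsilon$. The rest has squared $L^2(\R^2)$ norm at most $\epsilon^2(1+\log l)$. The kernel $k$ is bounded by $1$ and integrable on the plane, so Young's inequality gives
\[
 \|m_{\theta_l'}\|_k\le\epsilon+C\epsilon\sqrt{1+\log l}\longrightarrow0 .
\]
The map $s\mapsto s/(1-\im\ip st)$ is continuous into $L^2(\Lambda_k)$. We may therefore replace the law of $\omega$ by a finitely supported law on the quarter circle, and obtain $\theta_l\in\bigcup_n\G_{d,n}$ with $\|m_{\theta_l}\|_k\to0$. Then
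\[
 \KSD_k(\PP_{\theta+\theta_l}\|\PP_\theta)=\|\varphi_{\theta+\theta_l}m_{\theta_l}\|_k\to0,\qquad
 \int e^{-|x|}\,\dd\PP_{\theta+\theta_l}\le e^{-\epsilon\log(1+l)}\to0 .
\]
The second limit shows that the mass leaves every bounded set. \qed

\subsection{Approximation by finite Gamma convolutions}\label{app:density}

Let $\theta=(a,\nu)$ satisfy $g_\theta\in H$. We show that $g_\theta$ is a limit in $H$ of functions $g_{\theta'}$ with $\theta'\in\bigcup_n\G_{d,n}$. Since $|\varphi_N|\le1$, this completes the proof of Theorem~\ref{thm:main}(i).

By dominated convergence, $l\,g_{a/l}\to\im\ip at$ in $H$, so we may assume that $a=0$. For $r>0$, writing $x=sE$ and $x'=s'E'$, we have
\[
 \E\bigl[g_s(r\xi)\overline{g_{s'}(r\xi)}\bigr]
 =\E\bigl[1-e^{-r^2\|x\|^2/2}-e^{-r^2\|x'\|^2/2}+e^{-r^2\|x-x'\|^2/2}\bigr]\ge0,
\]
because $\|x-x'\|^2\le\|x\|^2+\|x'\|^2$ on the orthant. We apply Fubini's theorem for fixed $r$, using \eqref{eq:gs}, and then Tonelli's theorem in $r$. For every Borel set $A\subset\mathcal O$, this gives
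\[
 \nL{g_{(0,\nu|_A)}}^2=\int_A\int_A\ip{g_s}{g_{s'}}_\Lambda\,\nu(\dd s)\,\nu(\dd s'),
\]
with a non-negative integrand. The integral is finite for $A=\mathcal O$. It is therefore arbitrarily small when $A$ is the complement of a large compact subset of $\mathcal O$. On that compact set $\nu$ is finite, and $s\mapsto g_s$ is $1$-Lipschitz into $H$, so Riemann sums give the approximation. \qed

\end{document}
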